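# Concurrency through Annulment: Tight Proposal Bounds for b-Suitor with Random Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—The b-SUITOR algorithm computes the greedy b-MATCHING, and by complementation a 2-approximate b-EDGE COVER, through proposals that may later be annulled. We determine the worst-case number of accepted proposals, up to a constant factor, when the edge weights are independent and uniformly random. On any graph with $m$ edges and positive capacities summing to $b(V)$, with probability at least $1-e^{-b(V)}$, every execution makes $O(b(V)\log(2+m/b(V)))$ proposals, even if it is scheduled with knowledge of the weights. We then show that reordering the vertices cannot remove the logarithm. For every uniform capacity $b$, with $n/b$ sufficiently large, we construct an $n$-vertex graph on which the sequential algorithm annuls $\Omega(nb\log(n/b))$ proposals with probability at least $0.9$. For $b\ge2$ this holds for all vertex orders simultaneously. For $b=1$ it holds for each order fixed independently of the weights, and that restriction is necessary. For the parallel version that works in rounds, we prove the same lower bound for one fixed order.**

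***Keywords*—b-MATCHING; b-EDGE COVER; Proposal Algorithms; Random Weights; Lower Bounds.**

## I. INTRODUCTION

We consider the cost of making a greedy algorithm concurrent by allowing it to revoke its decisions. A b-MATCHING is a set of edges with at most $b(v)$ of them incident on each vertex $v$. The GREEDY algorithm builds one by scanning the edges from heaviest to lightest. The SUITOR [11] and b-SUITOR [10] algorithms obtain the same matching without a global scan: vertices propose independently, and a heavier proposal can annul a lighter one. In a shared memory implementation, each accepted proposal is an update made under a lock. We ask how many such updates are needed.

Khan, Pothen and Ferdous [8] base their MCE algorithm for b-EDGE COVER on b-SUITOR, and analyze it for random weights. They prove $O(m)$ expected work for SUITOR. Through a sketched reduction they also state a work bound of $O(\beta\,b(V))$ for b-SUITOR, where $\beta=\max_v b(v)$ and $b(V)=\sum_v b(v)$. Bakhshan et al. [1] point out that the extension to general $b$ rests only on this sketch.

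SUITOR is a special case of the proposal algorithms for stable marriage [12]. For complete and independent random preference lists, Wilson [13] proved that these make $O(n\log n)$ proposals in expectation. On arbitrary graphs, random greedy matching has logarithmic dependence depth [3], [6]. With the comparison in [8, Theorem 6.1], this gives $O(n\log n)$ proposals when $b=1$ and the algorithm runs in rounds. Strategies for reducing communication are studied experimentally in [9]. We know of no earlier tight bound for arbitrary graphs and capacities, and no lower bound that applies to every vertex order.

We prove three results for independent, uniformly random weights.

1. With high probability, every execution on a given graph makes $O(b(V)\log(2+m/b(V)))$ proposals (Theorem 3.3). The scheduler may see all the weights.
2. For uniform $b$ and large $n/b$, there is a graph on which the sequential algorithm annuls $\Omega(nb\log(n/b))$ proposals with probability at least $0.9$ (Theorem 5.3). If $b\ge2$, even an order chosen after seeing the weights does no better. If $b=1$, the bound holds for each order chosen independently of the weights.
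3. The same lower bound holds, for one fixed order, for the delayed parallel algorithm of [8] (Theorem 6.1).

Thus for bounded $\beta$ the estimate $O(\beta\,b(V))$ fails even if sorting and scanning the adjacency lists are free. As a bound on proposals, its factor $\beta$ should be replaced by $\log(2+m/b(V))$.

Section II describes the algorithms, and Section III proves the upper bound. We construct the hard graph in Section IV, prove the lower bounds in Sections V and VI, and conclude in Section VII.

## II. BACKGROUND

### A. Executions of b-SUITOR

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m\ge1$ edges. We assume $b(v)\ge1$, since vertices of capacity zero can be deleted. We replace weights by distinct *times* $t_e$, heavier edges being earlier. Random weights correspond to independent uniform times in $(0,1)$.

The state of the algorithm is a set of *held* arcs $u\to v$. If $v$ holds $b(v)$ incoming arcs, its *threshold* $\sigma_v$ is the latest of their times; otherwise $\sigma_v=\infty$. An edge $uv$ is *eligible* for $u$ if $u\to v$ is not held and $t_{uv}<\sigma_v$.

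> **Algorithm 1** b-SUITOR with an arbitrary schedule
>
> **while** some vertex $u$ has an eligible edge and fewer than $b(u)$ held outgoing arcs **do**
> 1. Choose any such $u$, and let $uv$ be its earliest eligible edge.
> 2. Add the arc $u\to v$. This is a *proposal*.
> 3. If $v$ now holds $b(v)+1$ incoming arcs, *annul* the latest.

Thresholds never increase, and an annulled arc is later than the new threshold. Hence an edge that ceases to be eligible for $u$ never becomes eligible again. It follows that the multi-threaded implementations, which recheck eligibility under a lock, are executions of Algorithm 1. We count neither failed rechecks nor the scanning of ineligible edges. The numbers of proposals and annulments differ by at most $b(V)$.

The *sequential* algorithm [8, Algorithm 2] takes the vertices in an order $\pi$ and replaces every annulled proposal immediately. More generally, an execution *follows $\pi$ with lag $L$* if for each prefix $S$ of $\pi$ there is a moment when

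- no vertex outside $S$ has proposed, and
- the vertices of $S$ that have an eligible edge lack at most $L$ held outgoing arcs in total.

We call this moment the *snapshot* for $S$. The sequential algorithm has lag zero. If $P$ threads take vertices in the order $\pi$, and each thread immediately replaces the proposals it annuls, the lag is at most $P\beta$.

The *delayed* algorithm [8, Algorithm 5] works in rounds. In each round a vertex makes as many proposals as it lacked when the round began, unless it runs out of eligible edges.

### B. Properties of GREEDY

Given capacities $c$, GREEDY scans the edges by time and accepts an edge if both endpoints have positive *residual* capacity. The next two lemmas are standard; see [2] for a version of Lemma 2.2(a) for matchings. All norms are $\ell_1$ norms.

*Lemma 2.1:* A set $M$ that respects the capacities is the output of GREEDY if and only if every edge outside $M$ has an endpoint saturated by earlier edges of $M$.

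*Proof:* Necessity is immediate. For sufficiency, use induction on time: each edge of $M$ finds room at both endpoints, and each other edge does not. ■

*Lemma 2.2:* Consider two runs of GREEDY on the same ordered bipartite graph, with different capacities.

(a) The distance between their residual vectors never increases. Consequently, inserting or deleting one edge changes each later residual vector by at most 2.

(b) If the first run has capacities no larger on the left side and no smaller on the right side, the same inequalities hold for the residuals at all times.

*Proof:* Only an edge accepted by exactly one run matters. At one of its endpoints the rejecting run has residual zero and the accepting run has a positive residual. The difference there shrinks by one, and the difference at the other endpoint grows by at most one. This gives (a). In (b), this zero is on the right if the first run accepts, and on the left if the second run accepts. In both cases the inequalities are preserved. ■

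*Lemma 2.3:* Let $U$ be one side of a bipartite graph, and consider any moment of an execution. For $u\in U$, let $c(u)$ be the number of its held outgoing arcs; if $u$ has no eligible edge, we may instead take $c(u)=b(u)$. The held arcs leaving $U$ form the output of GREEDY with capacities $c$ on $U$ and $b$ on the other side.

*Proof:* Suppose $u\to v$ is not held. If $uv$ is ineligible, then $v$ is saturated by earlier arcs. If it is eligible, then it always has been, so all $c(u)$ held arcs of $u$ are earlier. Apply Lemma 2.1. ■

We use the Hoeffding, Azuma and Efron–Stein inequalities [4], [7]. We also use the following Chernoff bounds for a binomial or hypergeometric variable $Z$ of mean $\mu$ [7]:
$$\Pr[Z\le\mu/2]\le e^{-\mu/8},\qquad \Pr[Z\ge2\mu]\le e^{-\mu/3},\qquad \Pr[Z\ge x]\le e^{-x}\ \ (x\ge7\mu).$$

## III. AN UPPER BOUND FOR ALL SCHEDULES

Our proof also handles weights that take $K$ distinct values, with ties broken at random. Accordingly, let $t_e=\kappa_e+\xi_e$, where the *classes* $\kappa_e\in\{0,\dots,K-1\}$ are arbitrary and the $\xi_e$ are independent and uniform in $(0,1)$. Random weights are the case $K=1$. Write $B=b(V)\ge n$.

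Instead of taking a union bound over executions, we take one over a much smaller family of arc sets. Given $E'\subseteq E$, a *threshold set* of $E'$ is a set of the form
$$F=\{u\to v:\ uv\in E',\ a(u)\le z(v)\},$$
where $a$ and $z$ are integer-valued functions on $V$. We count these sets by the argument of Chow's theorem on threshold functions [5].

*Lemma 3.1:* At most $(e(1+f/B))^{2B}$ threshold sets of $E'$ have exactly $f$ arcs.

*Proof:* Among all sets of arcs of $E'$, the set $F$ is the unique maximizer of $\sum_{u\to v}(z(v)-a(u)+\frac12)$. This sum depends only on the in-degrees and out-degrees of the set, so no other set has the same degrees as $F$. Each of the two degree sequences has at most $\binom{f+n-1}{n-1}\le\binom{f+B}{B}\le(e(1+f/B))^B$ possible values. ■

*Lemma 3.2:* For every execution and every time $t$, some threshold set of $E$ contains all proposals later than $t$ and at most $B$ arcs of time at most $t$.

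*Proof:* Number the steps $1,\dots,T$. Let $a(u)$ be the first step in which $u$ proposes along an edge later than $t$, or $T+1$ if there is none. Let $z(v)$ be the last step that begins with $\sigma_v>t$. A proposal $u\to v$ later than $t$ is made in a step between $a(u)$ and $z(v)$, so it belongs to the resulting threshold set.

Now suppose $a(u)\le z(v)$ and $t_{uv}\le t$. When step $a(u)$ begins we have $t_{uv}<\sigma_v$, and yet $u$ chooses a later edge. So $u\to v$ is held at that moment. There are at most $b(u)$ such arcs for each $u$. ■

*Theorem 3.3:* With probability at least $1-e^{-B}$, every execution of Algorithm 1 makes at most
$$512\,KB\left(2+\log_2\left(1+\frac{m}{KB}\right)\right)$$
proposals.

*Proof:* Fix a class $\kappa$ and a number $0<x\le1/2$. Condition on the set $E'$ of edges in this class with $\xi_e\le2x$. Each of them is *early*, meaning $\xi_e\le x$, independently with probability $1/2$.

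Consider a fixed set of $f$ arcs of $E'$. Each edge contributes at most two arcs, so by Hoeffding's inequality the set has at most $f/4$ early arcs with probability at most $e^{-f/16}$. For $f\ge512B$, the count in Lemma 3.1 is at most $e^{f/32}$. Hence, except with probability
$$\sum_{f\ge512B}e^{-f/32}\le33e^{-16B},$$
every threshold set of $E'$ with at most $B$ early arcs has fewer than $512B$ arcs.

Apply Lemma 3.2 with $t=\kappa+x$ and restrict its set to $E'$. We conclude that every execution makes fewer than $512B$ proposals in this class with $\xi_e\in(x,2x]$.

If the class has $m_\kappa\ge1$ edges, use this for $x=2^{-1},\dots,2^{-L_\kappa}$, where $L_\kappa=\lceil\log_2(1+m_\kappa/B)\rceil$. The expected number of remaining edges in the class is at most $B$. Except with probability $e^{-256B}$, there are fewer than $256B$ of them, and each carries at most two proposals.

We have used at most $2m\le B^2$ events, so the total failure probability is at most $33B^2e^{-16B}\le e^{-B}$. Summing $512B(L_\kappa+1)$ over the classes and using concavity gives the bound. ■

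Arbitrary positive weights can be rounded down to powers of $1+\epsilon$. With random tie-breaking, the theorem then applies with $K\le2+\log_{1+\epsilon}(w_{\max}/w_{\min})$, and the matching is $1/(2+2\epsilon)$-approximate.

## IV. THE STAIRCASE GRAPH

From now on the weights are uniformly random, all capacities equal $b$, and $n/b$ is sufficiently large. Asymptotic notation refers to $n/b\to\infty$, with absolute constants.

The starting point is the familiar bad case for proposal algorithms in which all preference lists agree. There the algorithm behaves like insertion sort: a new proposer of high priority shifts every proposer below it. We imitate these preferences with geometrically decreasing edge densities. We then add vertices that prevent the proposers from being inserted in sorted order.

### A. Construction

Let $k$ be the largest even integer with $64^{5k}\le n/b$. Put $N=4\lfloor n/(12k)\rfloor$ and $\nu=kN$. Then $k=\Theta(\log(n/b))$, $\nu=\Theta(n)$ and $N/b\ge64^{4k}$. The graph has

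- *rows* $U_1,\dots,U_k$ of $N$ vertices each, with union $U$;
- *columns* $W_1,\dots,W_k$ of $N$ vertices each, with union $W$;
- a set $D$ of $\nu/2$ *hosts*, each adjacent to all of $U$.

Each pair in $U_i\times W_j$ is an edge independently with probability $64^{-k-i-j}$. These edges form the *staircase*. Isolated vertices bring the total to $n$.

We count only proposals made by $U$, which are unaffected by proposals in the other direction. The *mass* of a set of edges, or of an amount of capacity, is its size divided by $Nb$. Thus each row and each column has capacity of mass one. For integers $0\le s\le3k$, put $\tau_s=64^{k+s}b/N\le1$.

*Lemma 4.1:* The staircase can be fixed so that, with probability $1-o(1)$ over the weights, the following hold for all indices in range.

- **(P1)** The edges between $U_i$ and $W_j$ of time at most $\tau_s$ have mass at most $2\cdot64^{s-i-j}$.
- **(P2)** For $h\ge1$, any $X\subseteq U_i$ and $Y\subseteq W_j$ with $|X|,|Y|\ge2^{-h}N$ are joined by more than $Nb$ edges of time at most $\tau_{i+j+h}$.
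- **(P3)** Any $N$ vertices of $U$ and any $N$ hosts are joined by more than $Nb$ edges of time at most $\tau_0$.

*Proof:* Choose the graph and the weights together, so that all the counts are binomial. In (P1) the mean is $64^{s-i-j}Nb\ge64^{2k}$. In (P2) the mean is at least $16Nb$, so each of the at most $4^N$ pairs of sets fails with probability at most $e^{-2N}$. In both cases there are $O(k^3)$ choices of indices. In (P3) the mean is $64^kNb$, and there are at most $2^{2kN}$ pairs of sets. The Chernoff bounds give total failure probability $o(1)$, and averaging fixes the graph. ■

We fix such a graph. By (P1), the staircase edges of time at most $\tau_0$ have total mass at most one.

### B. Location of the matched edges

*Lemma 4.2:* Assume (P1) and (P2). Run GREEDY on the staircase with any capacities $0\le r(u)\le b$ on $U$, and capacity $b$ on $W$. Let $R(i)$ be the mass of $r$ on the first $i$ rows. The output $M$ has mass at least $R(k)-1$, and
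$$\frac1{Nb}\sum_{e\in M}\bigl|j(e)-R(i(e))\bigr|\le C_1k,\tag{1}$$
where $i(e)$ and $j(e)$ are the row and column of $e$, and $C_1$ is an absolute constant.

*Proof:* Let $\alpha_s(i)$ and $\alpha'_s(j)$ be the residual masses of $U_i$ and $W_j$ at time $\tau_s$. If two vertices are both unsaturated at that time, then any earlier edge between them was accepted. A row accepts at most $Nb$ edges, so (P2) gives
$$\min\{\alpha_s(i),\alpha'_s(j)\}\le2^{i+j-s}.\tag{2}$$
At $s=3k$, either all rows or all columns therefore have residual mass at most $2^{-k}$. Hence $M$ has mass at least $R(k)-1$, and mass at most one is accepted after $\tau_{3k}$. The edges accepted by $\tau_0$ or after $\tau_{3k}$ contribute at most $2k$ to (1). Every other edge of $M$ lies in a *phase* $(\tau_s,\tau_{s+1}]$.

We first show that each phase is concentrated near one row and one column. Define
$$I_s=\min_i\{i-\log_2\alpha_s(i)\},\qquad J_s=\min_j\{j-\log_2\alpha'_s(j)\}.$$
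These are nondecreasing in $s$, and are finite if phase $s$ accepts an edge. Applying (2) to the minimizers gives $I_s+J_s\ge s$.

For an edge in row $i$, column $j$ and phase $s$, define its *offset* $d=\max\{|i-I_s|,|j-J_s|\}$. The accepted edges with given $i,j,s$ have mass at most
$$\min\{2^{i-I_s},\ 2^{j-J_s},\ 2\cdot64^{s+1-i-j}\}=O(2^{-d/2}).$$
Indeed, if neither $i-I_s$ nor $j-J_s$ is at most $-d/2$, then one of them equals $d$, and so $i+j-s\ge d/2$. Only $O(d+1)$ pairs $(i,j)$ have offset in $[d,d+1)$. Summing over the $3k$ phases gives
$$\frac1{Nb}\sum_e d(e)=O(k).\tag{3}$$

Next let $e$ have row $i$, column $j$ and phase $s$, and let $\mu_s$ be the mass accepted by $\tau_s$. The rows up to $\min\{i,I_s\}$ have total residual mass at most 2. Therefore
$$R(i)-d(e)-3\le\mu_s\le R(i)+\Lambda(e),$$
where $\Lambda(e)$ is the mass accepted by $\tau_s$ in rows after $i$. In the same way,
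$$j-d(e)-3\le\mu_s\le j+\Lambda'(e),$$
where $\Lambda'(e)$ is the mass accepted by $\tau_s$ in columns after $j$.

It remains to sum $\Lambda$ and $\Lambda'$. Edges accepted by $\tau_0$ contribute at most one to each $\Lambda(e)$. If $f$ lies in an earlier phase than $e$ and in a later row, monotonicity of $I_s$ gives
$$0<i(f)-i(e)\le d(e)+d(f).$$
Charge this pair to the edge with the larger offset. An edge of offset $d$ is charged only by edges in at most $4d$ other rows, which have mass at most $4d$. By (3), $\sum_e\Lambda(e)=O(kNb)$. The same argument applies to columns, and (1) follows. ■

## V. A LOWER BOUND FOR EVERY VERTEX ORDER

Let $U^+$ consist of the first $k/2$ rows and $U^-$ of the others. For $S\subseteq U$, the *host run for $S$* is GREEDY on the host edges alone, with capacity $b$ on $S\cup D$ and zero on $U\setminus S$. Let $r_S$ be its final residual vector on $U$, and write $r_S(X)=\sum_{u\in X}r_S(u)$. By Lemma 2.2, adding a vertex to $S$ decreases no coordinate of $r_S$ and increases its sum by at most $b$. We identify each prefix of an order with its intersection with $U$.

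### A. The hosts mix the order

The vector $r_S$ is the capacity that the hosts release to the staircase. Call an order *$\epsilon$-mixed* if it has a prefix $S$ with
$$r_S(U^-)\ge\epsilon b\nu\qquad\text{and}\qquad r_U(U^+)-r_S(U^+)\ge\epsilon b\nu.$$
In such an order, much capacity of low priority is released while much capacity of high priority is still to come.

*Lemma 5.1:* There is an absolute constant $\epsilon>0$ such that each fixed order is $\epsilon$-mixed with probability at least $0.95$. If $b\ge2$, then with probability at least $0.95$ all orders are $\epsilon$-mixed.

*Proof:* We treat three cases.

*1) A fixed order.* Let $|S|\ge3\nu/4$. The host run saturates at most $\nu/2$ vertices of $S$, so at least $\nu/4>b$ remain unsaturated. An unsaturated host would be matched to all of them. Hence every host ends saturated, and $r_S(U)=b(|S|-\nu/2)$. By symmetry, $r_S(u)$ has mean $b(1-\nu/(2|S|))$ for each $u\in S$.

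Call $S$ *balanced* if $r_S(U^+)$, and hence $r_S(U^-)$, is within $b\nu/100$ of its mean. The coordinates of $r_S$ on $S$ are exchangeable and have a constant sum, so their covariances are nonpositive. Thus $r_S(U^+)$ has variance at most $b^2\nu$, and $S$ is balanced with probability $1-o(1)$.

For the prefix $S$ of size $3\nu/4$, the mean of $r_S(U^-)$ is at least $b\nu/12$, and the mean of $r_S(U^+)$ is at most $b\nu/6$. The mean of $r_U(U^+)$ is $b\nu/4$. So if $S$ and $U$ are balanced, the order is $1/20$-mixed.

*2) All orders, when $b\ge b_0$ for a large absolute constant $b_0$.* We show that all sets $S$ with $|S|\ge3\nu/4$ are balanced. Consider the first $L=10^5b\nu$ host edges. Sets $X\subseteq U$ and $Y\subseteq D$ with $|X|\ge\nu/4$ and $|Y|\ge\nu/1000$ are joined by at least $50b\nu$ of them in expectation. By a union bound, with probability $1-o(1)$ every such pair is joined by more than $b\nu$ of them. In that event, for every $S$, fewer than $\nu/1000$ hosts are unsaturated after these $L$ edges. The residual capacity $f_S$ of $U^+$ at that moment is then within $b\nu/1000$ of $r_S(U^+)$.

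Expose the $L$ edges one at a time. Two outcomes of one exposure can be coupled by transposing two edges, which changes $f_S$ by at most 8, by Lemma 2.2(a). Azuma's inequality gives
$$\Pr\bigl[|f_S-\mathbb Ef_S|>b\nu/200\bigr]\le2\exp\left(-\frac{(b\nu/200)^2}{128L}\right)=2e^{-\Omega(b\nu)}.$$
For $b\ge b_0$ this is $o(2^{-\nu})$, which permits a union bound over $S$. The deviation of $r_S(U^+)$ from its mean is then at most $(1/200+2/1000+o(1))b\nu<b\nu/100$.

*3) All orders, when $2\le b<b_0$.* Call the host run for $U$ the *reference run*. We find many vertices of $U^-$ whose residual capacity can be withheld only by also withholding capacity in $U^+$.

First we show that $\Omega(\nu)$ vertices of $U^-$ have exactly one reference edge. Given the edges accepted so far, the next accepted edge is uniform among the unmatched pairs of unsaturated vertices. At least $\nu/2$ vertices of $U$ are always unsaturated. So any given vertex of $U$ receives the next edge with probability at most $3/\nu$, and an untouched vertex receives it with probability at least $1/\nu$.

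Each of the first $\lfloor\nu/100\rfloor$ accepted edges therefore meets an untouched vertex of $U^-$ with conditional probability at least $0.49$, and a touched vertex of $U$ with conditional probability at most $0.03$. With probability $1-o(1)$, we can then select $\lfloor\nu/300\rfloor$ vertices of $U^-$ with exactly one edge. The number of these that receive no further edge stochastically dominates the number of empty bins among $\lfloor\nu/300\rfloor$ bins, when $b\nu/2$ independent balls enter each bin with probability $3/\nu$. It is thus at least $e^{-2b}\nu/300$ with probability $1-o(1)$.

Now condition on the times of the edges at each host, up to the moment when that host saturates in the reference run. This determines the run. The remaining neighbors of a host form its *tail*. The tails are in independent, uniformly random orders, since their times are constrained only to follow the saturation times.

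Let $H=\{u\in U^+:r_U(u)>0\}$. We may assume that $U$ is balanced, so $|H|\ge\nu/5$. A vertex with $r_U>0$ lies in the tail of every host to which it is not matched. Hence each tail contains at least $\nu/6$ vertices of $H$. Call the first of these the *guard* of the host. A vertex $x\in U^-$ is a *witness* if

- $x$ has exactly one reference edge, say to $v(x)$;
- the tail of $v(x)$ begins with its guard; and
- $x$ follows the guard in every tail that contains $x$.

A vertex satisfying the first condition is a witness with probability at least $\frac16(1-6/\nu)^{\nu/2}\ge1/150$. Resampling one tail can affect only the $b$ partners of its host and the vertices preceding its old or new guard. The position of a guard is dominated by a geometric variable of mean 6. By the Efron–Stein inequality, the number of witnesses has variance $O(\nu)$. So with probability $1-o(1)$ there are at least $\eta\nu$ witnesses, for an absolute constant $0<\eta<1/5$.

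Let $Z$ count the ordered pairs of hosts, equal or not, that have the same guard. Its mean is at most $\nu/2+(\nu/2)^2\cdot6/\nu=2\nu$. Thus $Z\le200\nu$ with probability at least $0.99$. The rest of the argument is deterministic.

Fix any $S\subseteq U$. By Lemma 2.2(b), the run for $S$ always has residuals no larger on $U$, and no smaller on $D$, than the reference run. Call a host *open* if, in the run for $S$, it is unsaturated just before the edge to its guard. The guard $g$ of an open host satisfies $r_S(g)<r_U(g)$. This is clear if $r_S(g)=0$. Otherwise $g$ accepts all its reference edges as well as the edge to this host.

Every witness $x$ with $r_S(x)=0$ yields an open host, as follows.

- Suppose $x\notin S$. Up to its reference saturation time, $v(x)$ accepts only reference edges, and it misses the edge to $x$. Its next edge goes to its guard, so it is open.
- Suppose $x\in S$. Then $x$ accepts $b\ge2$ edges, and one of them goes to a host whose tail contains $x$. The guard precedes $x$, so that host is open.

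Each host arises in this way from at most $2b$ witnesses.

Given any order, take its first prefix $S$ with $r_S(U^-)\ge\eta\nu/3$. This exists because $U$ is balanced, and it satisfies $r_S(U^-)\le\eta\nu/2$. So at least $\eta\nu/2$ witnesses have $r_S=0$, and at least $\eta\nu/(4b)$ hosts are open. By the Cauchy–Schwarz inequality, these hosts have at least $(\eta\nu/(4b))^2/Z=\Omega(\nu)$ distinct guards. Since $r_S\le r_U$, we obtain $r_U(U^+)-r_S(U^+)=\Omega(\nu)$. As $b<b_0$, the order is $\epsilon$-mixed for an absolute constant $\epsilon$. ■

### B. Counting the proposals

*Lemma 5.2:* Assume (P1) and (P3). Consider an execution that follows an order with lag at most $Nb$, and a prefix $S$ with $r_S(U)\ge Nb$. At the snapshot for $S$, the held arcs from $U$ to $W$ form the output of GREEDY on the staircase, for capacities $0\le r\le b$ with $\|r-r_S\|\le9Nb$.

*Proof:* By Lemma 2.3, the held arcs leaving $U$ form a greedy matching of the whole graph, for capacities $c$ with $\|c-b\mathbf 1_S\|\le Nb$. Let $r(u)$ be $c(u)$ minus the number of its host edges in this matching. By Lemma 2.1, the staircase part is greedy for $r$.

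Compare this run on the whole graph with the host run for $S$. At time $\tau_0$ their residual vectors differ by at most $3Nb$, by Lemma 2.2(a) and (P1). The host run leaves at least $N$ vertices of $U$ unsaturated. By (P3), it therefore has fewer than $N$ unsaturated hosts at $\tau_0$.

After $\tau_0$, then, the host run accepts at most $Nb$ edges, and the other run accepts at most $4Nb$ host edges. The latter also accepted at most $Nb$ staircase edges by $\tau_0$. Adding these four errors gives $9Nb$. ■

*Theorem 5.3:* There is an absolute constant $c>0$ such that the following hold on the graph of Section IV, for every $b\ge1$ and all sufficiently large $n/b$. Consider executions that follow a vertex order with lag at most $c\,nb/\log(n/b)$; these include the sequential algorithm.

(a) For each fixed order, with probability at least $0.9$, every such execution annuls at least $c\,nb\log(n/b)$ proposals.

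(b) If $b\ge2$, then with probability at least $0.9$ this holds for all orders simultaneously.

*Proof:* Take $c$ small enough that the lag is at most $Nb$. By Lemmas 4.1 and 5.1, we may assume (P1)–(P3), and that the order is $\epsilon$-mixed with prefix $S_0$. Put $h=4C_1/\epsilon$.

After $S_0$, the mass of $r_S$ on $U^+$ grows by at least $\epsilon k$, in increments of at most one. We can thus choose $\Omega(k)$ prefixes $S_0\subset S_1\subset\cdots$ such that this mass grows by more than $2h+18$ from each to the next. Write $R_q(i)$ for the mass of $r_{S_q}$ on the first $i$ rows.

Consider the snapshot for $S_q$. By Lemmas 5.2 and 4.2, the held arcs from $U^-$ to $W$ have mass at least $\epsilon k-10$. By (1) and Markov's inequality, all but mass $\epsilon k/4$ of them satisfy
$$|j(e)-R_q(i(e))|\le h+9.\tag{4}$$
So held arcs of mass at least $\epsilon k/2$ leave $U^-$ and satisfy (4).

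For $i>k/2$, monotonicity of $r_S$ gives $R_{q+1}(i)-R_q(i)>2h+18$. Hence no arc leaving $U^-$ satisfies (4) for two values of $q$. The execution therefore makes $\Omega(k^2Nb)=\Omega(nb\log(n/b))$ proposals, and at most $nb$ of them survive. ■

*Corollary 5.4:* Let $n\ge\Delta$, with $\Delta/b$ sufficiently large. Over $n$-vertex graphs of maximum degree at most $\Delta$, with uniform capacity $b$ and random weights, the worst-case expected number of annulments of the sequential algorithm is $\Theta(nb\log(\Delta/b))$. This remains true for the best order chosen from the graph alone and, if $b\ge2$, for the best order chosen from the graph and the weights.

*Proof:* The upper bound follows from Theorem 3.3, since there are never more than $2m$ proposals. For the lower bound, take $\lfloor n/\Delta\rfloor$ disjoint copies of the graph on $\Delta$ vertices, add isolated vertices, and apply Theorem 5.3 to each copy. ■

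Theorem 5.3(b) is false for $b=1$, on every graph. Order the matched vertices by the times of their greedy edges, and put the unmatched vertices last. By Lemma 2.1 and induction, each matched vertex proposes directly to its partner and no unmatched vertex proposes. Thus nothing is annulled.

## VI. THE DELAYED ALGORITHM

The delayed algorithm can have large lag, so it needs a separate argument. Here we use the staircase without the hosts.

*Theorem 6.1:* Suppose that every round processes the rows in the order $U_k,\dots,U_1$, with any interleaving inside a row. With probability $1-o(1)$, the delayed algorithm annuls $\Omega(nb\log(n/b))$ proposals on the staircase.

*Proof:* Assume (P1) and (P2). Put $p(q,i)=Cq+\lceil i/4\rceil$, where $C$ is a large integer constant. We prove two statements by induction on $q$.

- **A($q$):** For every $i$ and every integer $h\ge0$ with $p(q,i)+8h\le k$, the following holds when the turn of $U_i$ in round $q$ ends. At most $2^{-h}N$ of its vertices have no eligible edge of time at most $\tau_{i+p(q,i)+8h}$.
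- **B($q$):** For every $i$ and at every moment, the held arcs that were proposed in the first $q$ rounds, from rows $i'\le i$ to columns $j\ge p(q+1,i)$, have mass at most one.

Statement B(0) is trivial.

*A($q$) implies B($q$).* For given $i'$ and $j$, put $y=j-p(q,i')\ge C$, $h=\lfloor y/16\rfloor$ and $s=i'+p(q,i')+8h$. By (P1), the arcs of time at most $\tau_s$ have mass at most $2\cdot64^{-y/2}$. A vertex that has proposed along a later edge has no eligible edge of time at most $\tau_s$. So by A($q$), the later held arcs have mass at most $2^{-h}$. Each value of $y$ arises from at most $4(y-C+1)$ pairs $(i',j)$. The total mass is thus at most one when $C$ is large.

*B($q-1$) implies A($q$).* Let $h\ge1$, and consider the $7h$ columns starting at $p(q,i)$, at the end of the turn of $U_i$. Call $v\in W_j$ *blocked* if $\sigma_v\le\tau_{i+j+h}$. We bound the mass of the arcs held by blocked vertices in these columns.

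Rows before $i$ have not yet acted in round $q$, so they contribute at most one. Rows $i,\dots,i+h$ contribute at most $h+1$. By (P1), the later rows contribute at most $2/63$ per column. The total is less than $7h/2$, so one of these columns, say $W_j$, has at least $N/2$ unblocked vertices.

If A($q$) failed, (P2) would give more than $Nb$ edges of time at most $\tau_{i+j+h}$ between these unblocked vertices and the vertices counted in A($q$). Each such edge is ineligible although it precedes the threshold of its endpoint in $W_j$, so it is held. This exceeds the capacity of $U_i$, and the induction is complete.

Finally, let $q\le k/(4C)$. By B($q-1$), round $q$ begins with held mass at most $p(q,k)+1\le k/2+2$. By A($q$) with $h=\lfloor k/20\rfloor$, only an $o(1)$ fraction of $U$ runs out of eligible edges by the end of its turn. Hence the round makes proposals of mass at least $k/3$. Summing over these $\Omega(k)$ rounds gives $\Omega(k^2Nb)$ proposals, of which at most $nb$ survive. ■

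## VII. CONCLUSIONS

With random weights, b-SUITOR makes only logarithmically many proposals per unit of capacity, however its threads are scheduled. For the sequential algorithm with uniform $b\ge2$, no vertex order avoids this logarithm in the worst case. For $b=1$, only an order that depends on the weights can avoid it.

The lower bounds concern capacities that are small relative to the degrees, which for the MCE algorithm means demands close to the degrees. Small demands cause few annulments, since every annulled arc lies on an edge of the final cover, and that cover has no redundant edges [8].

For the delayed algorithm we have proved the lower bound for one order only. Whether a well-chosen order can reduce its worst-case number of proposals remains open.
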